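# EXISTENCE AND NONEXISTENCE OF PARETO MINIMA; ALLOCATION PROBLEMS AND THE RADON–NIKODÝM PROPERTY OF A SPACE AND ITS DUAL

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Cesari and Suryanarayana proved the existence of Pareto minima for integral costs with values in a reflexive Banach space $Z$, ordered by a cone with the angle property. We determine how far these two hypotheses can be relaxed for allocation problems, in which one minimizes the integral of a selection of closed convex sets having an integrable order lower bound. Let the cone be closed, convex and pointed, with nonempty interior, and let the measure be finite and not purely atomic. Then all such problems have Pareto minima if and only if the cone has the angle property and both $Z$ and $Z^*$ have the Radon–Nikodým property. The existence part extends to Lagrange problems satisfying the usual hypotheses and a splicing condition. If $Z$ is separable and $Z$ or $Z^*$ fails the Radon–Nikodým property, we construct a measurable family of equivalent norms for which each nonzero functional almost surely fails to attain its norm. The Aumann integral of the closed unit balls is then open. This happens even in $l_1$.

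**1. Introduction.** When a decision is judged by many criteria, its cost is an element of a vector space $Z$ ordered by a cone $\Lambda$. The decision is a Pareto minimum if no other decision has a smaller cost. For integral costs, existence theorems were given by Olech [17] in finite dimension, and by Cesari and Suryanarayana [8] when $Z$ is reflexive and $\Lambda$ has the angle property.

We ask how far these two hypotheses can be weakened. The limit is set by the simplest Lagrange problems, in which the state does not appear. One chooses $\eta(t)$ in a closed convex set $Q(t)\subset Z$, and the cost is $\int\eta\,d\mu$. With the problem of Aumann and Perles [1] in mind, we call these *allocation problems*.

For pointed cones with nonempty interior, and measures which are not purely atomic, we obtain a complete answer (Theorem 7.3). The angle property cannot be weakened. Reflexivity can be weakened exactly to the requirement that *both $Z$ and $Z^*$ have the Radon–Nikodým property* (RNP). Thus existence holds in the nonreflexive space of James, and fails in $l_1$. The positive result needs no interior points. Under a growth condition, it also covers problems with finitely many isoperimetric constraints and, for separable $Z$, Lipschitz differential systems with a free end point (§4).

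The construction behind the negative result also shows that the Bishop–Phelps theorem [3] can fail almost surely. If $Z$ is separable and $Z$ or $Z^*$ fails the RNP, there is a random equivalent norm which any given nonzero functional attains with probability zero. In no other separable space is this possible for a uniformly equivalent family of norms (Theorem 6.2).

The closest earlier results known to us are the following. Aumann integrals of integrably bounded closed convex families are closed in separable reflexive spaces; see Hiai and Umegaki [14]. Edelstein and Thompson [11] found two bounded closed convex bodies in $c_0$ with no common support functional, and Borwein, Jiménez-Sevilla and Moreno [4] studied which spaces have such pairs. In a space with the RNP, the theorem of Phelps and Bourgain [18], [5] excludes even countable families of this kind. Our examples in such spaces therefore need a continuum of sets, and this is where the dual space enters.

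The condition on both $Z$ and $Z^*$ is familiar from Dunford's weak compactness theorem, where its necessity was studied by Ghoussoub and Saab [13]. Dilworth and Girardi [10] related the RNP of $Z^*$ to the comparison of weak convergence in $L_1(G,Z)$ with other modes of convergence; see also [2, Remark 3.7]. Proposition 5.1 is a pointwise result in that direction. It uses a theorem of Bourgain [6] and an idea from Stegall's tree construction [20].

We work throughout with orientor fields, as in the lower closure theorem [8, Theorem 7.1]. Its translation into the language of controls [8, Theorem 8.1] assumes a $\sigma$-compact control space. The examples of Theorem 7.1 below are not claimed to have such a parametrization.

**2. Notations and known facts.** Let $Z\ne\{0\}$ be a real Banach space with closed unit ball $B_Z$, and let $\Lambda\neq\{0\}$ be a closed convex cone in $Z$. The set of *weights*
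$$W=\{a\in Z^*\mid \text{for some }\varepsilon>0,\ az\ge\varepsilon\|z\|\text{ for all }z\in\Lambda\}$$
is open. The cone has the *angle property* if $W\ne\emptyset$. A point $\bar z$ of a set $\mathcal A\subset Z$ is a *Pareto minimum* if no other $z\in\mathcal A$ satisfies $\bar z-z\in\Lambda$. A point which minimizes some $a\in W$ on $\mathcal A$ is a Pareto minimum, since $\bar z-z\in\Lambda$ then gives $0\ge a(\bar z-z)\ge\varepsilon\|\bar z-z\|$.

Let $(G,\mu)$ be a complete measure space with $0<\mu(G)<\infty$. For sets $F(t)\subset Z$, the *Aumann integral* $\int_E F\,d\mu$ is the set of integrals of the Bochner integrable a.e. selections of $F$ on $E$. The family $F$ is *measurable* if $t\mapsto\operatorname{dist}(z,F(t))$ is measurable for every $z$. For nonempty closed sets in a separable space, this means that $F(t)=\operatorname{cl}\{f_j(t)\}$ for a sequence of measurable functions $f_j$ [7, Chapter III].

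**DEFINITION 2.1.** An *allocation problem* is a family of closed convex sets $Q(t)\subset Z$ which has an integrable selection, and satisfies $Q(t)\subset\phi(t)+\Lambda$ for some $\phi\in L_1(G,Z)$. Its set of values is $\mathcal A=\int_GQ\,d\mu$.

We say that $a$ *strongly exposes* $C$ at $\bar z\in C$ if $a\bar z=\inf_Ca$, and if $z_k\in C$, $az_k\to a\bar z$ imply $z_k\to\bar z$. We shall use the following theorems.

(F1) (Phelps [18], Bourgain [5].) If $Z$ has the RNP, the functionals which strongly expose a given nonempty bounded closed convex set form a residual subset of $Z^*$.

(F2) (Dunford; [9, Theorem IV.2.1].) Let $Z$ and $Z^*$ have the RNP. A bounded, uniformly integrable subset of $L_1(G,Z)$ is relatively weakly compact if, for each measurable $E$, its integrals over $E$ form a relatively weakly compact set.

(F3) (Bourgain [6].) If $Z$ fails the RNP, there is a bounded operator $T:L_1[0,1]\to Z$ which maps weakly compact sets to norm compact sets, and is not of the form $Th=\int hx\,dt$ with $x\in L_\infty([0,1],Z)$.

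(F4) (Uhl, Stegall; [20], [9, Corollary VII.2.8].) $Z^*$ has the RNP if and only if every separable subspace of $Z$ has a separable dual.

(F5) (Rosenthal [19].) If $Z$ contains no copy of $l_1$, every bounded sequence in $Z$ has a weakly Cauchy subsequence.

**3. Preliminary lemmas.**

**LEMMA 3.1.** *Let $Z$ have the RNP, and let $C\subset c+\Lambda$ be nonempty, closed and convex. Then every $a\in W$ outside a meager set strongly exposes $C$.*

**PROOF.** By (F1), every $a$ outside a meager set strongly exposes all the nonempty sets $C\cap nB_Z$, $n=1,2,\dots$. Suppose also that $a\in W$. Then $j=\inf_Ca$ is finite, and the points $z\in C$ with $az\le j+1$ satisfy $\varepsilon\|z-c\|\le j+1-ac$. These points lie in a single set $C\cap nB_Z$, so $a$ strongly exposes $C$. ∎

For a sequence $\eta_k\in L_1(G,Z)$ and a measurable set $E$, we write
$$s_{kl}(E)=\int_E\eta_k\,d\mu+\int_{G\setminus E}\eta_l\,d\mu .$$
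The next lemma adapts an argument used by Olech [16] at extreme points of integrals in finite dimension.

**LEMMA 3.2.** *Let $a$ strongly expose $C$ at $\bar z$. If $\int_G\eta_k\,d\mu\to\bar z$ and $\operatorname{dist}(s_{kl}(E),C)\to0$ as $k,l\to\infty$, then $\int_E\eta_k\,d\mu$ converges in norm.*

**PROOF.** Choose $c_{kl}\in C$ with $c_{kl}-s_{kl}(E)\to0$. Since $s_{kl}(E)+s_{lk}(E)\to2\bar z$, we have $ac_{kl}+ac_{lk}\to2a\bar z$. Both terms are at least $a\bar z$. Hence $ac_{kl}\to a\bar z$, and so $s_{kl}(E)\to\bar z$. It follows that
$$\int_E(\eta_k-\eta_l)\,d\mu=s_{kl}(E)-\int_G\eta_l\,d\mu\to0.\qquad∎$$

**LEMMA 3.3.** *Let $p\in Z^*$, and let $\eta$ minimize $p\int_G\eta\,d\mu$ among the integrable selections of $F$. Then $p\eta\le pf$ a.e. for each integrable selection $f$.*

**PROOF.** Otherwise we could lower the value by replacing $\eta$ with $f$ on the set where $pf<p\eta$. ∎

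**4. Existence theorems for Pareto–Lagrange problems.** Let $B$ be a Banach space and $(Y,d)$ a metric space. Let sets $Q(t,y)\subset Z\times B$, possibly empty, be given for $t\in G$, $y\in Y$. Let $\mathcal T$ be a set of pairs $(y,\xi)$, where $y:G\to Y$ is measurable and $\xi\in L_1(G,B)$. In the notation of [8], these are the pairs $(Mx,Lx)$.

A triple $(y,\xi,\eta)$ is *admissible* if $(y,\xi)\in\mathcal T$, $\eta\in L_1(G,Z)$, and $(\eta(t),\xi(t))\in Q(t,y(t))$ a.e. Its cost is $\int_G\eta\,d\mu$, and $\mathcal A$ denotes the set of all costs. A sequence of admissible triples is *convergent* if $y_k\to y$ a.e. and $\xi_k\to\xi$ weakly in $L_1(G,B)$, for some $(y,\xi)\in\mathcal T$. Nothing is required here of $\eta_k$.

The first three hypotheses below are of the kind used in [8].

(H1) (Property (Q).) For almost every $t$ and every $y_0$,
$$Q(t,y_0)=\bigcap_{\varepsilon>0}\operatorname{cl}\operatorname{co}\bigcup_{d(y,y_0)<\varepsilon}Q(t,y).$$

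(H2) There is $\phi\in L_1(G,Z)$ such that $z\in\phi(t)+\Lambda$ whenever $(z,v)\in Q(t,y)$.

(H3) Every sequence of admissible triples with bounded costs has a convergent subsequence.

(S) (Splicing.) For every convergent sequence with bounded costs and every measurable $E$, $\operatorname{dist}(s_{kl}(E),\mathcal A)\to0$ as $k,l\to\infty$.

Under (H2), each $a\in W$ gives, for all admissible triples,
$$\|\eta(t)\|\le\|\phi(t)\|+\varepsilon^{-1}a(\eta(t)-\phi(t))\quad\text{a.e.}\tag{4.1}$$

**THEOREM 4.1.** *Let $Z$ and $Z^*$ have the RNP, and let $\Lambda$ have the angle property. Assume* (H1)–(H3), (S), *and $\mathcal A\ne\emptyset$. Then every $a\in W$ outside a meager set attains its minimum on $\mathcal A$. In particular, there is a Pareto minimum.*

**PROOF.** The set $C=\operatorname{cl}\operatorname{co}\mathcal A$ lies in $\int_G\phi\,d\mu+\Lambda$. By Lemma 3.1, it suffices to show that $\bar z\in\mathcal A$ whenever some $a\in W$ strongly exposes $C$ at $\bar z$.

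Take a minimizing sequence of admissible triples for $a$. Its costs tend to $\bar z$. By (H3) we may assume that it converges, with limit $(y,\xi)$. By (S) and Lemma 3.2, $\int_E\eta_k\,d\mu$ converges for every measurable $E$.

The Vitali–Hahn–Saks theorem now shows that the nonnegative functions $a(\eta_k-\phi)$ are uniformly integrable. By (4.1), the sequence $\eta_k$ is bounded and uniformly integrable. By (F2) we may assume that $\eta_k\to\eta$ weakly in $L_1(G,Z)$. Then $\int_G\eta\,d\mu=\bar z$.

By Mazur's theorem, there are convex combinations of the pairs $(\eta_k,\xi_k)$, $k\ge m$, which converge a.e. to $(\eta,\xi)$ as $m\to\infty$. Since $y_k(t)\to y(t)$ a.e., (H1) gives $(\eta(t),\xi(t))\in Q(t,y(t))$ a.e. Thus $(y,\xi,\eta)$ is admissible and has cost $\bar z$. ∎

We verify (S) in two situations. In both, $B=\mathbb R^n$, and we assume the following growth condition.

$(\gamma)$ For every $M>0$ there is $\psi_M\in L_1(G)$ such that $M|v|\le\|z\|+\psi_M(t)$ whenever $(z,v)\in Q(t,y)$.

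If the costs of a sequence are bounded, then $\eta_k$ is bounded in $L_1(G,Z)$ by (4.1). Condition $(\gamma)$ then makes $\xi_k$ bounded and uniformly integrable, so that $\xi_k$ has a weakly convergent subsequence.

**THEOREM 4.2** (Isoperimetric problems). *Let $Z$ and $\Lambda$ be as in Theorem 4.1. Let $Q(t)\subset Z\times\mathbb R^n$, $n\ge0$, be closed convex sets satisfying* (H2) *and $(\gamma)$, and let $b\in\mathbb R^n$. Consider the integrable selections $(\eta,\xi)$ with $\int_G\xi\,d\mu=b$. If there is one, the conclusion of Theorem 4.1 holds. In particular $(n=0)$, it holds for every allocation problem.*

**PROOF.** Take $Y$ to be a point. Then (H1) is trivial, and (H3) follows from the preceding observation.

Let $P$ be the convex set of integrals of all integrable selections of $Q$, without the side condition. Let $\Delta$ be the set of $h\in\mathbb R^n$ for which both $b+h$ and $b-h$ lie in the projection of $P$ on $\mathbb R^n$. Choose a basis of $V=\operatorname{span}\Delta$ in $\Delta$. Taking the convex hull of finitely many corresponding points of $P$, we obtain a compact set $P_0\subset P$ and a number $\rho>0$ with this property: for each $h\in V$ with $|h|=\rho$, some point $(z,b+h)$ belongs to $P_0$.

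Consider a convergent sequence with bounded costs and a measurable set $E$. Put $h_{kl}=\int_E(\xi_k-\xi_l)\,d\mu$. Then $(s_{kl}(E),b+h_{kl})\in P$ and $h_{lk}=-h_{kl}$, so $h_{kl}\in\Delta$. Also $h_{kl}\to0$.

If $h_{kl}=0$, then $s_{kl}(E)\in\mathcal A$. Otherwise take $(z,b-\rho h_{kl}/|h_{kl}|)\in P_0$, and put $\theta=|h_{kl}|/(|h_{kl}|+\rho)$. By convexity, $(1-\theta)s_{kl}(E)+\theta z\in\mathcal A$. The points $s_{kl}(E)$ and $z$ stay bounded, and $\theta\to0$. This proves (S). ∎

**THEOREM 4.3** (Differential systems). *Let $Z$ and $\Lambda$ be as in Theorem 4.1, with $Z$ separable, and let $G=[0,1]$. Let the sets $Q(t,x)\subset Z\times\mathbb R^n$, $x\in\mathbb R^n$, be nonempty, closed, convex and measurable in $t$, and satisfy* (H2) *and $(\gamma)$. Assume that the Hausdorff distance between $Q(t,x)$ and $Q(t,\tilde x)$ is at most $\ell(t)|x-\tilde x|$, where $\ell\in L_1[0,1]$. Consider the absolutely continuous $x$ and integrable $\eta$ with*
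$$x(0)=x_0,\qquad(\eta(t),x'(t))\in Q(t,x(t))\quad\text{a.e.}$$
*If there is such a pair, the conclusion of Theorem 4.1 holds.*

**PROOF.** Closed neighborhoods of a convex set are convex, so the Lipschitz condition gives (H1). Weak convergence of $x_k'$ in $L_1$ implies uniform convergence of $x_k$. This gives (H3).

Let $x_k'\to x'$ weakly along a sequence of admissible pairs. Let $u_{kl}$ equal $(\eta_k,x_k')$ on $E$ and $(\eta_l,x_l')$ elsewhere. Let $x_{kl}$ be the primitive of its second component with $x_{kl}(0)=x_0$. Then $x_{kl}\to x$ uniformly as $k,l\to\infty$. Hence
$$\int_0^1\operatorname{dist}\bigl(u_{kl}(t),Q(t,x_{kl}(t))\bigr)dt\le\|\ell\|_1\bigl(\|x_{kl}-x_k\|_\infty+\|x_{kl}-x_l\|_\infty\bigr)\to0 .$$
Filippov's estimate, proved in the Appendix, now gives (S). ∎

**5. Special sequences of simple functions.** The *Pettis norm* of $w\in L_1([0,1],Z)$ is $\sup_{\|p\|\le1}\int_0^1|pw(t)|\,dt$. We need a sequence which is rapidly Cauchy in this norm, but whose values at each point have no convergent convex combinations of their tails.

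**PROPOSITION 5.1.** *Suppose that $Z$ or $Z^*$ fails the RNP. Then there are $\delta\in(0,1]$ and Borel simple functions $w_k:[0,1]\to B_Z$ such that, with $K_m(t)=\operatorname{co}\{w_k(t)\mid k>m\}$,*
$$\int_0^1|p(w_{k+1}-w_k)|\,dt\le8^{-k}\|p\|\qquad(p\in Z^*,\ k\ge1),\tag{5.1}$$
$$\sup_m\operatorname{dist}(z,K_m(t))\ge\delta\qquad(z\in Z,\ t\in[0,1]).\tag{5.2}$$

**PROOF.** It is enough to find uniformly bounded Borel simple functions, with values in a closed subspace $X$, which are Cauchy in the Pettis norm and satisfy (5.2) for almost every $t$ and all $z\in X$. Indeed, we may rescale, pass to a subsequence, and replace the values on a null set by those at a good point. Moreover, if $z\in Z$ is at distance less than $\delta'$ from every $K_m(t)$, then some point of $K_1(t)\subset X$ is at distance less than $2\delta'$ from every $K_m(t)$. So (5.2) extends to $Z$ with $\delta$ halved.

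*Case 1: $Z$ fails the RNP.* Take $T$ as in (F3), and let $X$ be the closure of its range. Put $w_k(t)=2^kT1_{I_k(t)}$, where $I_k(t)$ is the dyadic interval of length $2^{-k}$ containing $t$. Then $pw_k$ is the $k$th dyadic conditional expectation of $T^*p$.

The restriction of $T$ to $L_\infty[0,1]$ is compact. By Schauder's theorem, $\{T^*p\mid\|p\|\le1\}$ is relatively compact in $L_1[0,1]$. The conditional expectations converge uniformly on this set, so $(w_k)$ is Cauchy in the Pettis norm.

Choose $p_j\in B_{Z^*}$ with $\|x\|=\sup_j|p_jx|$ on the separable space $X$. Let $g_j$ be Borel versions of $T^*p_j$ bounded by $\|T\|$. The function
$$\sigma(t)=\inf_{x\in X}\sup_j|p_jx-g_j(t)|$$
is Borel, since $x$ may be restricted to a countable dense set.

Suppose that $\sigma=0$ a.e. The image of $X$ in $l_\infty$ under $x\mapsto(p_jx)$ is closed. So for almost every $t$ there is $x(t)\in X$ with $p_jx(t)=g_j(t)$ for all $j$. This function is bounded. It is strongly measurable, because its distance to each point of $X$ is measurable. Testing with the $p_j$ gives $Th=\int hx\,dt$, contrary to the choice of $T$.

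Thus $\sigma\ge\delta>0$ on a Borel set $E$ of positive measure. For almost every $t$, we have $p_jw_k(t)\to g_j(t)$ for all $j$. At such a point of $E$, every $x\in X$ satisfies
$$\sup_m\operatorname{dist}(x,K_m(t))\ge\sup_j|p_jx-g_j(t)|\ge\delta .$$
Finally, compose the $w_k$ with a Borel map carrying Lebesgue measure on $[0,1]$ to normalized Lebesgue measure on $E$.

*Case 2: $Z$ contains a copy of $l_1$.* We may work in $X=l_1$. Choose disjoint blocks of coordinates of sizes $N=2^k$. On the $k$th block, let $h_1,\dots,h_N$ be the rows of a Hadamard matrix. These are mutually orthogonal vectors with entries $\pm1$. Let $w_k$ take each value $h_i/N$ on an interval of length $1/N$. If $\|p\|_\infty\le1$, then $\sum_i(ph_i)^2\le N^2$, and hence
$$\int_0^1|pw_k|\,dt=N^{-2}\sum_i|ph_i|\le N^{-1/2}.$$
So $w_k\to0$ in the Pettis norm. Every element of $K_m(t)$ has norm one and is supported on blocks of index greater than $m$. This gives (5.2) in $X$ with $\delta=1$.

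*Case 3: $Z^*$ fails the RNP and $Z$ contains no copy of $l_1$.* By (F4), some separable closed subspace $X$ has a nonseparable dual. By Riesz's lemma, there are unit functionals $p_\alpha\in X^*$, $\alpha<\omega_1$, each at distance greater than $1/2$ from the span of its predecessors. We first prove the following assertion.

(∗) *Given an uncountable set $V\subset\{p_\alpha\}$ and $\varepsilon>0$, there are finitely many $u_i\in2B_X$ and numbers $\theta_i>0$ with sum one, such that $\sum_i\theta_i|pu_i|\le\varepsilon$ for all $p\in B_{X^*}$, and each set $V_i=\{p\in V\mid pu_i>1/2\}$ is uncountable.*

The ball $B_{X^*}$ is weak\* compact and metrizable. So all but countably many points of $V$ are weak\* condensation points of $V$. Choose such points $q_n=p_{\alpha_n}$ with $\alpha_1<\alpha_2<\cdots$. The norm of $q_n$ on $\bigcap_{m<n}\ker q_m$ is its distance from $\operatorname{span}\{q_m\mid m<n\}$. Hence there are $x_n\in B_X$ with $q_nx_n>1/2$ and $q_mx_n=0$ for $m<n$.

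By (F5) we may assume that $(x_n)$ is weakly Cauchy. Then $u_n=x_n-x_{n+1}$ tends weakly to zero, and $q_nu_n>1/2$. Since $q_n$ is a condensation point, $\{p\in V\mid pu_n>1/2\}$ is uncountable. The functions $p\mapsto|pu_n|$ are uniformly bounded and tend pointwise to zero, so they tend weakly to zero in $C(B_{X^*})$. Mazur's theorem gives a convex combination of them of norm at most $\varepsilon$. This proves (∗).

We now define successively finer finite partitions of $[0,1]$ into intervals, each carrying an uncountable set of functionals. The whole interval carries $\{p_\alpha\}$. At step $k$, apply (∗) with $\varepsilon=2^{-k}$ to the set $V$ carried by each interval. Divide that interval in the proportions $\theta_i$. On the $i$th piece put $w_k=u_i$, and let this piece carry $V_i$.

The Pettis norm of $w_k$ is at most $2^{-k}$. For each $t$ and $k$, a single unit functional exceeds $1/2$ at all of $w_1(t),\dots,w_k(t)$. Hence every element of $K_m(t)$ has norm greater than $1/2$.

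On the other hand, $\sum_k|pw_k|$ is integrable for each $p\in X^*$. So for almost every $t$, we have $pw_k(t)\to0$ for all $p$ in a fixed countable norming set. For such $t$ and every $x\in X$,
$$\sup_m\operatorname{dist}(x,K_m(t))\ge\max\{\|x\|,\tfrac12-\|x\|\}\ge\tfrac14 .\qquad∎$$

**6. Convex sets which a given functional almost never supports.** Let $w_k$ and $\delta$ be as in Proposition 5.1, and fix $0<r<\delta$. Put
$$\Pi=\Bigl\{\lambda\in l_1\Bigm|\lambda_k\ge0,\ \sum_{k\ge1}\lambda_k=1,\ \sum_{k>m}\lambda_k\ge2^{-m}\text{ for all }m\ge1\Bigr\}.$$
Given nonempty compact convex sets $C_k\subset rB_Z$, define
$$F(t)=\Bigl\{\sum_k\lambda_k(w_k(t)+c_k)\Bigm|\lambda\in\Pi,\ c_k\in C_k\Bigr\}\subset2B_Z .\tag{6.1}$$
These sets are convex. The sum depends continuously on $(\lambda,(c_k))$ in the separable metrizable space $\Pi\times\prod_kC_k$. A countable dense set of parameters therefore gives strongly measurable selections $f_j$ with $\{f_j(t)\}$ dense in $F(t)$ for every $t$.

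**LEMMA 6.1.** *Each set $F(t)$ is closed. Let $p\in Z^*$ and $\gamma_k=\min_{C_k}p$, and suppose that*
$$\liminf_k\,2^k(\gamma_k-\gamma_{k+1})>0.\tag{6.2}$$
*Then, for almost every $t$, $p$ does not attain its minimum on $F(t)$.*

**PROOF.** Fix $t$, and let points of $F(t)$ with parameters $\lambda^n,c^n_k$ converge to $z$. Passing to a subsequence, we may assume that $\lambda^n_k\to\lambda_k$ and $c_k^n\to c_k$ for each $k$. Put
$$\sigma_m=1-\sum_{k\le m}\lambda_k\ge2^{-m},\qquad R_m=z-\sum_{k\le m}\lambda_k(w_k(t)+c_k).$$
The point $R_m/\sigma_m$ is a limit of convex combinations of points $w_k(t)+c$ with $k>m$ and $\|c\|\le r$. Hence
$$\|R_m\|\le2\sigma_m,\qquad\operatorname{dist}(R_m/\sigma_m,K_m(t))\le r .$$
If $\lim\sigma_m>0$, then $R_m/\sigma_m$ converges to a point at distance at most $r$ from every $K_m(t)$. This contradicts (5.2). Thus $\sigma_m\to0$, so that $\lambda\in\Pi$, $R_m\to0$, and $z\in F(t)$.

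By (5.1), the function $\sum_k4^k|p(w_{k+1}-w_k)|$ is integrable. Take a point $t$ where it is finite. By (6.2), the numbers $b_k=pw_k(t)+\gamma_k$ are strictly decreasing from some index $k_0$ on.

Let $z\in F(t)$ have parameter $\lambda$, so that $pz\ge\sum_k\lambda_kb_k$. By the definition of $\Pi$, we have $\lambda_i>0$ for some $i\ge k_0$. Move this mass from the index $i$ to the index $i+1$. This gives $\lambda'\in\Pi$ with $\sum_k\lambda_k'b_k<\sum_k\lambda_kb_k$. The smaller sum is a value of $p$ on $F(t)$, so $z$ is not a minimizer. ∎

**THEOREM 6.2.** *Let $Z$ be separable and $\mu$ atomless.*

(a) *Suppose that $Z$ and $Z^*$ have the RNP. Let $F$ be a measurable family of nonempty closed convex sets with $F(t)\subset m(t)B_Z$, where $m\in L_1(G)$. Then every $p\in Z^*$ outside a meager set attains its minimum on $\int_GF\,d\mu$, and on $F(t)$ for almost every $t$.*

(b) *Suppose that $Z$ or $Z^*$ fails the RNP. Then there are $r>0$ and a measurable family of symmetric closed convex sets $D(t)$, with $rB_Z\subset D(t)\subset3B_Z$, such that each $p\ne0$ attains its maximum on $D(t)$ only for a null set of $t$. Moreover, $\int_ED\,d\mu$ is open whenever $\mu(E)>0$.*

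**PROOF.** (a) By (F1), we may assume that $p$ strongly exposes $C=\operatorname{cl}\int_GF\,d\mu$ at a point $\bar z$. Take selections $\eta_k$ with $\int_G\eta_k\,d\mu\to\bar z$. All the points $s_{kl}(E)$ lie in $C$. By Lemma 3.2 and (F2), a subsequence of $\eta_k$ converges weakly. The selections form a closed convex subset of $L_1(G,Z)$, so the limit is a selection with integral $\bar z$. Lemma 3.3, applied to a pointwise dense sequence of selections, shows that it minimizes $p$ on $F(t)$ a.e.

(b) Let $(x_i)$ be dense in the unit sphere, and use (6.1) with
$$C_k=(1-2^{-k})\,r\operatorname{co}\{\pm x_1,\dots,\pm x_k\}.$$
For $p\ne0$ put $m_k=\max_{i\le k}|px_i|$, so that $m_k\uparrow\|p\|$. Then $\gamma_k=-(1-2^{-k})rm_k$, and $\gamma_k-\gamma_{k+1}\ge2^{-k-1}rm_k$. Thus (6.2) holds for every $p\ne0$. Taking $\lambda$ supported on large indices, and using the symmetry of the $C_k$, we also obtain
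$$\sup_{F(t)}p-\inf_{F(t)}p\ge2r\|p\|\qquad\text{for all }t\text{ and }p.\tag{6.3}$$

Give $[0,1]^{\mathbb N}$ the product of Lebesgue measures, and put $v(s)=\sum_i2^{-i}s_ix_i$. For $p\neq0$, the distribution of $pv(s)$ has no atoms. Define
$$F'(t,s)=F(t)+v(s),\qquad D(t,s)=\operatorname{cl}\operatorname{co}\bigl(F'(t,s)\cup-F'(t,s)\bigr)\subset3B_Z .$$
This family is measurable. By (6.3), $\sup_{D(t,s)}p\ge r\|p\|$ for all $p$, and hence $D(t,s)\supset rB_Z$.

Fix $p\ne0$. By Fubini's theorem, for almost every $(t,s)$ the two numbers
$$\inf_{F'}p=\inf_{F(t)}p+pv(s),\qquad\inf_{-F'}p=-\sup_{F(t)}p-pv(s)$$
are different. Suppose that they are, and that $z$ minimizes $p$ on $D(t,s)$. Write $z$ as a limit of convex combinations of a point of $F'$ and a point of $-F'$. The weight of the set with the larger infimum tends to zero. Since both sets are closed and bounded, $z$ belongs to the other set. Thus $p$ or $-p$ attains its minimum on $F(t)$. By Lemma 6.1, this occurs only on a null set. By the symmetry of $D(t,s)$, the same holds for the maximum.

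Since $\mu$ is atomless, there is a measurable map of $G$ into $[0,1]\times[0,1]^{\mathbb N}$ carrying $\mu/\mu(G)$ to the product measure. Composition with this map gives the required family on $G$.

Finally, let $\mu(E)>0$. The convex set $\int_ED\,d\mu$ has nonempty interior. If one of its points were not interior, that point would minimize some $p\ne0$. By Lemma 3.3, $p$ would then attain its minimum on $D(t)$ for almost every $t\in E$, which is impossible. ∎

**REMARK 6.1.** Part (b) applies to $Z=l_1$. There, by (F1), each of the norms is attained by a residual set of functionals. Nevertheless each nonzero functional attains almost none of them.

**7. Nonexistence of Pareto minima.** The sets in both constructions below form a measurable family and satisfy $Q(t)+\Lambda=Q(t)\subset\Lambda$.

**THEOREM 7.1.** *Let $\Lambda$ have the angle property and nonempty interior, and let $\mu$ not be purely atomic. If $Z$ or $Z^*$ fails the RNP, there is an allocation problem whose set of values is open. In particular, it has no Pareto minimum.*

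**PROOF.** Choose $a_0\in W$ and $e\in\operatorname{int}\Lambda$ with $a_0e=1$. Write $G=G_0\cup G_1$, where the two sets are disjoint and have positive measure, and $\mu$ is atomless on $G_1$. The sets used on $G_0$ will exclude supporting functionals outside $W$, and those used on $G_1$ will exclude the functionals in $W$.

On $G_0$, let $Q(t)$ be the fixed set
$$H=\{z\in Z\mid a_0z>0,\ z-(a_0z)^{-1}e\in\Lambda\}.$$
We have $a_0z\ge1$ on $H$, so $H$ is closed. Since $s\mapsto1/s$ is convex and decreasing, $H$ is convex and $H+\Lambda=H$. Also $e\in H\subset\Lambda$.

Next use (6.1) with $C_k=\{2^{-k}re/\|e\|\}$. Transfer $F$ and the $f_j$ to $G_1$ by a map carrying the normalized measure of $G_1$ to Lebesgue measure. Choose $R$ with $Re+2B_Z\subset\Lambda$, and put
$$Q(t)=\operatorname{cl}(Re+F(t)+\Lambda),\qquad t\in G_1 .$$
This defines an allocation problem with $\phi=0$. Its set of values $\mathcal A$ is convex and satisfies $\mathcal A+\Lambda=\mathcal A$, so it has interior points.

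Suppose that a value $\int_G\eta\,d\mu$ is not interior. Then it minimizes some $a\ne0$ on $\mathcal A$. This functional is nonnegative on $\Lambda$, and hence $ae>0$.

The mean $z_0$ of $\eta$ over $G_0$ lies in $H$ and minimizes $a$ on $H$. Put $s=a_0z_0$, and choose $\kappa\in(0,1)$ so small that
$$\beta=\frac1s-\frac1{s+1-\kappa}-\kappa\ge0 .$$
For every $z\in\Lambda$ with $a_0z=1$, the point $z'=z_0+z-\kappa e$ lies in $H$, because
$$z'-(a_0z')^{-1}e=(z_0-s^{-1}e)+z+\beta e\in\Lambda .$$
Hence $az\ge\kappa\,ae$. By homogeneity, $a\ge\kappa(ae)a_0$ on $\Lambda$. Thus $a\in W$.

By Lemma 3.3, for almost every $t\in G_1$,
$$a\eta(t)\le\inf_ja(Re+f_j(t))=\inf_{Re+F(t)}a .$$
Write $\eta(t)=\lim(u_n+z_n)$, with $u_n\in Re+F(t)$ and $z_n\in\Lambda$. The inequality forces $az_n\to0$. Since $a\in W$, we get $z_n\to0$. As $F(t)$ is closed, $\eta(t)-Re$ belongs to $F(t)$ and minimizes $a$ there. But $ae>0$ gives (6.2) for $p=a$, and this contradicts Lemma 6.1. ∎

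**THEOREM 7.2.** *Let $\Lambda$ be pointed and fail the angle property. Suppose that $G$ contains infinitely many disjoint sets of positive measure. Then there is an allocation problem with no Pareto minimum, in which each $Q(t)$ is the sum of $\Lambda$ and a segment or a point.*

**PROOF.** The closed convex hull of the unit vectors of $\Lambda$ contains $0$, since a functional separating it from $0$ would belong to $W$. So for each $n\ge3$ there are finitely many unit vectors $z_{ni}\in\Lambda$, and numbers $\theta_{ni}>0$ with sum one, such that $m_n=\sum_i\theta_{ni}z_{ni}$ has norm at most $2^{-n}$. Choose disjoint sets $G_{ni}$ of positive measure. Put
$$Q(t)=\frac{\theta_{ni}}{\mu(G_{ni})}\operatorname{co}\{m_n,\tfrac12z_{ni}\}+\Lambda\qquad(t\in G_{ni}),$$
and $Q(t)=\Lambda$ elsewhere. Choosing the end point $m_n$ throughout gives an integrable selection.

Suppose that $\eta$ gives a Pareto minimum. Fix $n$ and omit it from the notation. There are $s_i\in[0,1]$ and $r_i\in\Lambda$ with
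$$\int_{G_i}\eta\,d\mu=\theta_i\bigl((1-s_i)m+\tfrac12s_iz_i\bigr)+r_i .$$
Minimality gives $r_i=0$. Put $\bar s=\sum_i\theta_is_i$. Replacing every $s_i$ by $1$ lowers the cost by
$$(\tfrac12-\bar s)m+\tfrac12\sum_i\theta_is_iz_i .$$
If $\bar s<1/2$, this is an element of $\Lambda$, and it is nonzero because $\Lambda$ is pointed. Hence $\bar s\ge1/2$, and
$$\sum_i\int_{G_i}\|\eta\|\,d\mu\ge\tfrac12\bar s-\|m\|\ge\tfrac18 .$$
This holds for every $n$, contrary to the integrability of $\eta$. ∎

Theorems 4.2, 7.1 and 7.2 together give the main result.

**THEOREM 7.3.** *Let $\Lambda$ be a pointed closed convex cone with nonempty interior in a Banach space $Z$, and let the finite measure $\mu$ not be purely atomic. The following statements are equivalent.*

(i) *Every allocation problem over $(G,\mu)$ has a Pareto minimum.*

(ii) *$\Lambda$ has the angle property, and both $Z$ and $Z^*$ have the Radon–Nikodým property.*

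**REMARK 7.1.** Every Banach space contains a cone with the angle property and nonempty interior, namely $\{z\mid az\ge\frac12\|z\|\}$ with $\|a\|=1$. Thus, for $\mu$ as above, (i) holds for *all* cones with the angle property if and only if $Z$ and $Z^*$ have the RNP. For an individual cone with empty interior, (ii) is sufficient but need not be necessary. If $\Lambda$ is a ray, for instance, the problem is scalar whatever $Z$ may be.

**EXAMPLE 1.** If $Z^{**}$ is separable, then $Z$ and $Z^*$ have the RNP. So the theorems of §4 apply to the quasireflexive space of James, which is not covered by [8].

**EXAMPLE 2.** The James tree space is a separable dual space, so it has the RNP. It contains no copy of $l_1$, and its dual is nonseparable [15]. Theorems 6.2(b) and 7.1 apply to it through Case 3 of Proposition 5.1. Thus nonexistence in a space with the RNP need not come from a copy of $l_1$.

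**EXAMPLE 3.** Condition (S) cannot be omitted from Theorem 4.1. Let $Z$ be nonreflexive, let $Z$ and $Z^*$ have the RNP, let $\Lambda$ have nonempty interior, and let $a_0\in W$. By (F4) and (F5), some sequence $v_k\in Z$ converges weak\* to a point $v\in Z^{**}\setminus Z$.

Let $G=\{+,-\}$ with counting measure, $B=\{0\}$, and $Y=\{0,1,\frac12,\frac13,\dots\}$. Let $\mathcal T$ consist of the constant functions $y$. Put
$$Q(\pm,1/k)=\pm v_k+\{z\in\Lambda\mid a_0z\ge1/k\},\qquad Q(\pm,0)=\bigcap_m\operatorname{cl}\operatorname{co}\bigcup_{k\ge m}Q(\pm,1/k).$$
Then (H1)–(H3) hold, and the costs obtained with $y\ne0$ fill $\Lambda\setminus\{0\}$.

If $z_\pm\in Q(\pm,0)$, then $pz_\pm\ge\pm v(p)$ for every $p$ which is nonnegative on $\Lambda$. Hence $z_++z_-\in\Lambda$. If this sum were zero, $v$ and $z_+$ would agree on the open set $W$, contrary to $v\notin Z$. Thus $\mathcal A=\Lambda\setminus\{0\}$, which has no Pareto minimum.

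**Appendix.** For completeness, we prove the form of Filippov's estimate [12] used in Theorem 4.3. Give $Z\times\mathbb R^n$ the norm $\|z\|+|v|$. For $u=(\eta,\xi)\in L_1([0,1],Z\times\mathbb R^n)$, put $x_u(t)=x_0+\int_0^t\xi\,ds$.

**LEMMA A.1.** *Under the hypotheses of Theorem 4.3, suppose that $\rho=\int_0^1\operatorname{dist}(u(t),Q(t,x_u(t)))\,dt$ is finite. Then there is an integrable $\bar u$ with $\bar u(t)\in Q(t,x_{\bar u}(t))$ a.e. and $\|\bar u-u\|_1\le2\rho\exp(2\|\ell\|_1)$.*

**PROOF.** Put $u_0=u$. Given $u_j$, the family $t\mapsto Q(t,x_{u_j}(t))$ is measurable. It has a measurable selection $u_{j+1}$ whose distance from $u_j(t)$ is at most twice the distance of the set from $u_j(t)$. For $j\ge1$, the Lipschitz condition gives
$$\|u_{j+1}(t)-u_j(t)\|\le2\ell(t)\int_0^t\|u_j-u_{j-1}\|\,ds .$$
By induction, $\|u_{j+1}-u_j\|_1\le2\rho(2\|\ell\|_1)^j/j!$. So $u_j$ converges a.e. and in $L_1$ to a function $\bar u$ satisfying the stated estimate. Also $x_{u_j}\to x_{\bar u}$ uniformly. The inclusion follows from the Lipschitz condition and the closedness of the sets. ∎
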